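# A short proof of Isogai's theorem on the strong uniform consistency of recursive kernel density estimators

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^p$ with a common unknown density $f$. Given a kernel $K$ and positive bandwidths $h_n\to0$, put $K_n(x,y)=h_n^{-p}K((x-y)/h_n)$ and estimate $f$ recursively by

$$
f_0(x)=K(x),\qquad f_n(x)=(1-a_n)f_{n-1}(x)+a_nK_n(x,X_n)\quad(n\ge1),\tag{1.1}
$$

where

$$
0<a_n\le1,\qquad a_n\to0,\qquad \sum_{n=1}^\infty a_n=\infty. \tag{1.2}
$$

The choice $a_n=1/n$ is due to WOLVERTON and WAGNER [10] and YAMATO [11]. DAVIES [3] gave conditions for its strong uniform consistency. ISOGAI [5, Theorem 4.1] treated general weights (1.2) and proved that $\sup_x|f_n(x)-f(x)|\to0$ with probability one (w.p.1) and in mean square. His theorem assumes a uniformly continuous density, a continuous kernel whose Fourier transform is integrable and non-increasing in modulus along rays, and the bandwidth conditions (H3)–(H6) below.

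Among later works, MOKKADEM, PELLETIER and SLAOUI [6] obtained pointwise rates for regularly varying $a_n$ and $h_n$. MOKKADEM, PELLETIER and THIAM [7] obtained uniform large deviation bounds for $a_n=1/n$, power bandwidths and Hölder kernels. These results do not cover Isogai's theorem, and the proof in [5] is the only earlier one known to us in its full generality.

That proof, modelled on [3], dominates the squared random error $V_n=\sup_x|f_n(x)-E[f_n(x)]|^2$ by a weighted integral of its Fourier transform. The weight changes with $n$ and involves division by the Fourier transform of $K$, whose zeros need separate treatment. The conditional expectation of the integral is then expanded and bounded from above, and a convergence theorem from [4] is applied.

This note proves the whole theorem by working with $V_n$ itself. The point is to bound conditional expectations from *below*. Such a bound is immediate for the supremum norm, and it says that a large error persists in conditional mean. It is therefore enough to check that $\sum a_{n+1}E[V_n]<\infty$, which follows from a variance bound and a telescoping sum. Neither the auxiliary integral nor a martingale convergence theorem is needed.

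The ingredients are classical, and our contribution is their combination. The use of Fourier inversion goes back to PARZEN [8]; see also VAN RYZIN [9]. The moment bound (3.2) is implicit in [5], and Lemma 2.1 is a variant of results of CHOW [2] and BIRNBAUM and MARSHALL [1]. Both are proved here in full.

Section 2 contains the conditions and the lemma. In Section 3 we prove the theorem, and then observe that two of its bandwidth conditions can be dropped when $a_n=a/n$ with $1/2<a\le1$.

## 2. Preliminaries and an auxiliary result

Integrals are over $R^p$, and $\|g\|_\infty=\sup_x|g(x)|$. Throughout, $K$ is a bounded, continuous, integrable real function with Fourier transform $k(u)=\int e^{iu\cdot x}K(x)\,dx$. Put

$$
\beta_{mn}=\prod_{j=m+1}^n(1-a_j)\quad(0\le m\le n),\qquad A_n=\sum_{m=1}^na_m^2\beta_{mn}^2,
$$

with $\beta_{nn}=1$. By (1.2), for each fixed $m$,

$$
\beta_{mn}\le\exp\Big(-\sum_{j=m+1}^na_j\Big)\to0\qquad(n\to\infty).\tag{2.1}
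$$

The following conditions carry the labels they have in [5].

(K1) $\displaystyle\int K(x)\,dx=1$.

(K3) $\displaystyle\int|k(u)|\,du<\infty$, and $|k(su)|$ is non-increasing in $s>0$ for each $u$.

(H3) $h_1\ge h_2\ge\cdots$.

(H4) $h_n/h_{n+1}\to1$.

(H5) $\displaystyle\sum_{n=1}^\infty(a_nh_n^{-p})^2<\infty$.

(H6) $\displaystyle\sum_{n=1}^\infty A_nh_n^{1-2p}\,|h_{n+1}^{-1}-h_n^{-1}|<\infty$.

The further condition (K2) of [5], that $\|x\|^pK(x)\to0$ at infinity, will not be used.

**LEMMA 2.1.** *Let $V_1,V_2,\dots$ be non-negative random variables adapted to an increasing sequence of $\sigma$-fields $\mathcal F_n$. Suppose that*

$$
E[V_n\mid\mathcal F_m]\ge\beta_{mn}^2V_m\quad\text{w.p.1 for } n\ge m\ge1\tag{2.2}
$$

*and*

$$
\sum_{n=1}^\infty a_{n+1}E[V_n]<\infty.\tag{2.3}
$$

*Then $V_n\to0$ w.p.1 and $E[V_n]\to0$.*

PROOF. Put $T_N=2\sum_{n\ge N}a_{n+1}V_n$, so that $E[T_N]\to0$ by (2.3). Since $2a_{n+1}\ge1-(1-a_{n+1})^2$, (2.2) and (2.1) give, for $m\ge N$,

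$$
E[T_N\mid\mathcal F_m]\ge V_m\sum_{n\ge m}(\beta_{mn}^2-\beta_{m,n+1}^2)=V_m .
$$

In particular $E[V_N]\le E[T_N]\to0$. Now fix $\varepsilon>0$, and let $G_m\in\mathcal F_m$ be the event that $m$ is the first index $\ge N$ with $V_m>\varepsilon$. These events are disjoint, so

$$
\varepsilon P\Big\{\sup_{m\ge N}V_m>\varepsilon\Big\}\le\sum_{m\ge N}E[V_m1_{G_m}]\le\sum_{m\ge N}E[T_N1_{G_m}]\le E[T_N]\to0 .
$$

Hence $V_n\to0$ w.p.1. ∎

## 3. Strong uniform consistency

We now prove Theorem 4.1 of [5].

**THEOREM 3.1.** *Let $K$ satisfy (K1) and (K3), let (1.2) and (H3)–(H6) hold, and let $f$ be uniformly continuous. Then*

$$
\|f_n-f\|_\infty\to0\quad\text{w.p.1}\qquad\text{and}\qquad E\big[\|f_n-f\|_\infty^2\big]\to0 .
$$

PROOF. By (1.1),

$$
Z_n(x):=f_n(x)-E[f_n(x)]=\sum_{m=1}^na_m\beta_{mn}\big\{K_m(x,X_m)-E[K_m(x,X_m)]\big\}.\tag{3.1}
$$

Put $V_n=\|Z_n\|_\infty^2$, $B_n=\|E[f_n]-f\|_\infty$ and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. As $Z_n$ is continuous, the supremum defining $V_n$ may be taken over rational points, so $V_n$ is $\mathcal F_n$-measurable. Since $\|f_n-f\|_\infty^2\le2V_n+2B_n^2$, it suffices to verify (2.2) and (2.3) and to show that $B_n\to0$.

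*Verification of (2.2).* For $n\ge m$, the variable $Z_n(x)-\beta_{mn}Z_m(x)$ has mean zero and is independent of $\mathcal F_m$. Therefore

$$
E[V_n\mid\mathcal F_m]\ge E[Z_n(x)^2\mid\mathcal F_m]\ge\beta_{mn}^2Z_m(x)^2\quad\text{w.p.1}.
$$

Taking the supremum over rational $x$ gives (2.2).

*Verification of (2.3).* Fourier inversion gives $K_m(x,y)=(2\pi)^{-p}\int e^{-iu\cdot(x-y)}k(h_mu)\,du$. Inserting this in (3.1), we find

$$
\|Z_n\|_\infty\le\int|\zeta_n(u)|\,du,\qquad \zeta_n(u)=\sum_{m=1}^na_m\beta_{mn}k(h_mu)\big(e^{iu\cdot X_m}-E[e^{iu\cdot X_m}]\big),
$$

where the factor $(2\pi)^{-p}<1$ has been discarded. By independence, (H3) and (K3),

$$
E\big[|\zeta_n(u)|^2\big]\le\sum_{m=1}^na_m^2\beta_{mn}^2|k(h_mu)|^2\le A_n|k(h_nu)|^2 .
$$

Put $v_n=A_nh_n^{-2p}$. The Schwarz inequality yields

$$
E[V_n]\le\iint E\big[|\zeta_n(u)||\zeta_n(t)|\big]\,du\,dt\le A_n\Big(\int|k(h_nu)|\,du\Big)^2=v_n\Big(\int|k(u)|\,du\Big)^2.\tag{3.2}
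$$

Next, $A_{n+1}=(1-a_{n+1})^2A_n+a_{n+1}^2$ and (H3) give

$$
v_{n+1}\le(1-a_{n+1})v_n+r_n,\qquad r_n=A_n(h_{n+1}^{-2p}-h_n^{-2p})+(a_{n+1}h_{n+1}^{-p})^2 .
$$

By the mean value theorem,

$$
0\le h_{n+1}^{-2p}-h_n^{-2p}\le2p\,h_{n+1}^{1-2p}(h_{n+1}^{-1}-h_n^{-1}),
$$

so $\sum r_n<\infty$ by (H4)–(H6). Summing the inequalities $a_{n+1}v_n\le v_n-v_{n+1}+r_n$, we obtain

$$
\sum_{n=1}^\infty a_{n+1}v_n\le v_1+\sum_{n=1}^\infty r_n<\infty.\tag{3.3}
$$

Together with (3.2), this proves (2.3).

*The bias.* Put $\omega(y)=\sup_x|f(x-y)-f(x)|$. A uniformly continuous density is bounded, so $\omega$ is bounded, and $\omega(y)\to0$ as $y\to0$. By (K1) and dominated convergence,

$$
b_n:=\|E[K_n(\cdot,X_n)]-f\|_\infty\le\int|K(y)|\,\omega(h_ny)\,dy\to0 .
$$

From (1.1) we have $B_n\le(1-a_n)B_{n-1}+a_nb_n$, and hence by induction

$$
B_n\le\beta_{Nn}B_N+\sup_{m>N}b_m\qquad(n\ge N).
$$

Letting $n\to\infty$, using (2.1), and then letting $N\to\infty$, we get $B_n\to0$. ∎

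**REMARK 3.1.** Conditions (H4)–(H6) were used only to obtain (3.3). They may therefore be replaced in Theorem 3.1 by the single condition

$$
\sum_{n=1}^\infty a_{n+1}A_nh_n^{-2p}<\infty.\tag{3.4}
$$

For the weights studied in [4], this condition can be checked directly.

**COROLLARY 3.1.** *Let $a_n=a/n$ with $1/2<a\le1$. Suppose that $K$ satisfies (K1) and (K3), that $f$ is uniformly continuous, that (H3) holds, and that $\sum(nh_n^p)^{-2}<\infty$. Then both conclusions of Theorem 3.1 hold.*

PROOF. The inequality in (2.1) gives $\beta_{mn}\le((m+1)/(n+1))^a\le2(m/n)^a$ for $1\le m\le n$. As in [5, Corollary 4.1], it follows that

$$
A_n\le4n^{-2a}\sum_{m=1}^nm^{2a-2}\le\frac4{(2a-1)n}.
$$

Thus the terms of (3.4) are $O((nh_n^p)^{-2})$, and Remark 3.1 applies. ∎

**REMARK 3.2.** For $1/2<a\le1$, Corollary 3.1 removes conditions (H4) and (H7) from [5, Corollary 4.1]. For $a=1$, the latter is condition (11) of DAVIES [3]; see [5, Remark 4.1].
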